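# Level statistics of maximum entropy ensembles under isotropic linear constraints: the threshold one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum entropy ensembles of real symmetric $N\times N$ matrices subject to homogeneous linear constraints of arbitrary form. Their energy-averaged local statistics are proved to be those of the GOE for any $o(N^2)$ constraints. The same holds for any fixed fraction below one half of the possible constraints, provided the level density remains semicircular. Both bounds are optimal. They follow from a universality theorem for asymptotically centered Gaussian matrices with bounded covariance, semicircular density and a spectral gap in the variance map. That theorem needs no decay of correlations and allows a degenerate covariance. Under the same constraints, the heavy-tailed Tsallis ensembles have GOE statistics with a random density at every fixed nonzero energy.

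&nbsp;

Wigner's ensembles are meant to describe a Hamiltonian of which only the symmetry is known. Balian [1] made this precise: the Gaussian Orthogonal Ensemble (GOE) maximizes the Shannon entropy at a given mean of $\operatorname{tr}H^2$. Bertuola, Bohigas and Pato [2], and independently Toscano, Vallejos and Tsallis [3], used the nonextensive $q$ entropy instead. For $q>1$ this gives scale mixtures of the GOE, whose gap probability was shown in [2] to decay as a power. In these constructions the only information is the norm. A physical Hamiltonian obeys many more relations, and extra constraints can change the statistics [4]. The entropy principle therefore explains the ubiquity of Wigner–Dyson statistics only if its predictions survive the information that was left out.

We determine here how much linear information they survive. Any $o(N^2)$ constraints leave the energy-averaged local statistics unchanged. If the constraints preserve the semicircle law, they may remove any fixed fraction below one half of the degrees of freedom. At one half they can encode a conserved quantum number, and the conclusion fails.

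Constrained Gaussian ensembles were introduced by Papenbrock, Pluhař and Weidenmüller [5]. Their sufficient condition for level repulsion at vanishing distance allows about half of the possible constraints when there are no systematic degeneracies. For the unitary class, a nonrigorous argument in [6] extends this to all fluctuation measures. The universality theorems for general correlated entries [7–9] assume that correlations decay and that the covariance is bounded below, a condition violated by a single exact constraint. The theory of [10] allows arbitrary covariances but does not reach the scale of the level spacing. Our proof ends with the characterization of GOE statistics by loop equations, due to Bourgade and Huang [11], which was combined with quantum ergodicity in [12] for polynomials of Wigner matrices. The main new step shows that the covariance of the ensemble, seen from neighboring eigenvectors, becomes that of the GOE.

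Let $f=N(N+1)/2$. Constraints $\operatorname{tr}(C_kH)=0$ confine $H$ to a space $\mathcal V$ of real symmetric matrices, of dimension $d=(1-\delta_N)f$. On $\mathcal V$ the variational calculation of [2] gives

$$P_q(H)\propto\Big(1+\frac{\alpha}{\lambda}\operatorname{tr}H^2\Big)^{\frac1{1-q}},\qquad \lambda=\frac1{q-1}-\frac d2, \tag{1}$$

and the Shannon entropy gives $P_1(H)\propto\exp(-\alpha\operatorname{tr}H^2)$. We take $\alpha=d/2N$, so that $\mathbb E\operatorname{tr}H^2=N$ under $P_1$.

We write $\langle X\rangle=N^{-1}\operatorname{tr}X$ and $\|X\|_p^p=\langle(X^*X)^{p/2}\rangle$. The operator norm is $\|X\|$, and $|X|$ is the Euclidean norm of a vector, matrix or tensor. The constraints are *isotropic* if, under $P_1$,

$$\|\mathbb EH^2-I\|_2\to0 . \tag{2}$$

When $\delta_N$ stays away from 1, we shall see that (2) is equivalent to convergence of the level density to $\rho(E)=(2\pi)^{-1}\sqrt{(4-E^2)_+}$. It holds, for example, when $\mathcal V$ is spanned by any set of real Pauli strings.

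Let $E_1\le\dots\le E_N$ be the eigenvalues, with orthonormal eigenvectors $u_i$. Let $E$ be independent of $H$, with a fixed probability density on $(-2,2)$. We say that $H$ has *GOE statistics* if, for every such density, the point process $\{N\rho(E)(E_i-E)\}$ converges in distribution, in the vague topology, to the bulk GOE process of unit intensity.

**Theorem 1.** *The ensemble $P_1$ has GOE statistics in each of the following cases:*

*(a) $\delta_N\to0$;*

*(b) the constraints are isotropic and $\limsup\delta_N<1/2$.*

*GOE statistics fails for some isotropic constraints with $\delta_N\to1/2$. For every $0<\delta<1/2$, it fails for some constraints with $\delta_N\to\delta$.*

The average over $E$ cannot be omitted, since $N$ constraints can force a row to vanish and pin an eigenvalue at the origin.

Theorem 1 follows from a result on general Gaussian ensembles, which also covers quadratic constraints imposed in the mean. Write $H=H_0+W$, where $H_0=\mathbb EH$ and $W=N^{-1/2}\sum_pg_pB_p$, with independent standard Gaussians $g_p$ and real symmetric $B_p$. The covariance $\Sigma$, acting on symmetric matrices, and the variance map $\mathcal S$ are

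$$\Sigma[X]=\sum_pB_p\operatorname{tr}(B_pX),\qquad \mathcal S[X]=\mathbb E\,WXW .$$

For the GOE, $\Sigma=2$ and $\mathcal S_{\rm GOE}[X]=\langle X\rangle I+X^T/N$.

**Theorem 2.** *A real symmetric Gaussian ensemble has GOE statistics if, for constants $C_0$ and $0<\gamma<1$ and all large $N$,*

*(A) $\|\Sigma\|\le C_0$;*

*(B) $\|H_0\|_2\to0$ and $\|\mathcal S[I]-I\|_2\to0$;*

*(C) $\langle A^T\mathcal S[A]\rangle\le(1-\gamma)\|A\|_2^2$ for every real traceless matrix $A$.*

When $\mathcal S[I]=I$, condition (C) reads $\mathbb E\|[W,A]\|_2^2\ge2\gamma\|A\|_2^2$: no traceless observable is approximately conserved. Under (2) and (C), Theorem 2 allows any fixed fraction $\delta<1$ of constraints.

To begin the proofs, introduce the covariance tensor and its deviation from the GOE,

$$\kappa(a,b,c,e)=N\,\mathbb E(a^TWb)(c^TWe),\qquad T=\kappa-\kappa_{\rm GOE},\qquad \mathcal T=\mathcal S-\mathcal S_{\rm GOE}. \tag{3}$$

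Then $T(a,b,c,e)=Na^T\mathcal T[bc^T]e$. Both tensors are symmetric in $(a,b)$, in $(c,e)$, and under exchange of these pairs. Constants $C$ depend only on $C_0$ and $\gamma$ unless a subscript indicates otherwise. Limits $N\to\infty$ are taken with all other parameters fixed.

As a matrix with rows $(a,b)$ and columns $(c,e)$, $\kappa$ is $\Sigma$ extended by zero. So (A) gives, for unit vectors $a,b$,

$$|T(a,b,\cdot,\cdot)|\le C,\quad |T(a,\cdot,\cdot,\cdot)|\le C\sqrt N,\quad |T|\le CN,\quad \|\mathcal T[X]\|\le C\|X\|_1, \tag{4}$$

and the same bounds for $\kappa$ and $\mathcal S$. The map $\mathcal T$ is self-adjoint. Let $t_k$ be its eigenvalues and $F_k$ its real eigenmatrices, orthonormal for $\|\cdot\|_2$. Then

$$T(a,b,c,e)=\sum_kt_k(a^TF_ke)(b^TF_kc),\qquad \sum_kt_k^2=\frac{|T|^2}{N^2}\le C,\qquad |t_k|\,\|F_k\|\le C. \tag{5}$$

We also set

$$\chi(b,c)^2=\|N\mathcal T[bc^T]\|_2^2=\sum_kt_k^2(b^TF_kc)^2 . \tag{6}$$

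For a centered real Gaussian matrix $A$ of any shape, Wick's formula gives

$$\mathbb E\operatorname{tr}(AA^T)^2\le2\operatorname{tr}(\mathbb EAA^T)^2+2\operatorname{tr}(\mathbb EA^TA)^2. \tag{7}$$

**Proof of Theorem 1, given Theorem 2.** Here $H_0=0$, and $\Sigma$ is $N^2/d$ times the projection on $\mathcal V$. Thus (A) holds, and

$$|T|^2=\operatorname{tr}(\Sigma-2)^2=N^2\Big(\frac{2\delta_N}{1-\delta_N}+O(N^{-1})\Big). \tag{8}$$

In case (a), $\max|t_k|\to0$, which gives (B) and (C).

In case (b), (B) is the hypothesis (2). Let $t\ge1/2$ be an eigenvalue of $\mathcal T$, with eigenmatrix $F$. By the symmetry of $T$, the number $N^2t$ is the scalar product of $T$ with the tensor $\frac12(F_{il}F_{jk}+F_{ik}F_{jl})$. This tensor has squared norm $\frac12(N^2+\operatorname{tr}(FF^T)^2)$, which is $\frac12N^2+O(N)$ because $\|F\|\le C$. Hence

$$t^2\le\frac{\delta_N}{1-\delta_N}+O(N^{-1}),$$

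and (C) follows.

For the counterexamples, let $\mathcal V$ consist of block diagonal matrices with blocks of sizes $\lfloor xN\rfloor$ and $N-\lfloor xN\rfloor$. Then $\delta_N\to2x(1-x)$, and the constraints are isotropic for $x=1/2$. Near the center of the spectrum the limit is a superposition of two independent GOE processes. Its pair correlation does not vanish at zero distance, so no unfolding makes it a GOE process. ∎

Wick's formula and (4) also give $\mathbb E\langle W^4\rangle=2\langle\mathcal S[I]^2\rangle+O(N^{-1})$. The sixth moment is bounded, by the noncommutative Khintchine inequality. For $P_1$, where $\langle\mathcal S[I]\rangle=1$, the semicircle law therefore implies (2). The converse is in the first part of the next lemma, which does not use (C).

We turn to Theorem 2, starting at the macroscopic scale. Let $G=G(z)=(H-z)^{-1}$ with $z=E+\mathrm i\eta$, $\eta>0$. Let $m=m(z)$ be the Stieltjes transform of $\rho$, so that $1+zm+m^2=0$ and $|m|<1$. The lemma is a quantum ergodicity statement in the spirit of Shnirelman [13].

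**Lemma 1.** *For fixed $z$, $\mathbb E|\langle G\rangle-m|^2\to0$ and $\mathbb E\|\mathcal T[G]\|_2^2\to0$. Moreover,*

$$\mathbb E\frac1N\sum_{|E_i-E_j|\le N^{-1/2}}\chi(u_i,u_j)^2\to0 . \tag{9}$$

*Proof.* Let $\Phi$ be $G$ or $GAG^*$, with $A$ deterministic and $\|A\|$ bounded. By the Gaussian Poincaré inequality, $\langle\Phi\rangle$ and all the $\langle F_k^T\Phi\rangle$ have variance $O(N^{-2})$. By (5), $\mathbb E\|\mathcal S[\Phi-\mathbb E\Phi]\|_2^2\to0$, and likewise for $\mathcal T$. Matrix errors in this proof are measured in $\|\cdot\|_2$.

Put $D=\mathbb EG-mI$. Integration by parts in $HG=I+zG$, together with (B), gives

$$(z+m)D+\mathcal S[D]\,\mathbb EG=o(1).$$

Thus $\|D\|_2\to0$ for large $\eta$. Vitali's theorem, applied to $\langle A_ND(z)\rangle$ with $\|A_N\|_2\le1$, extends this to every $z$. Since $\|\mathcal T[I]\|_2\to0$, the first two assertions follow.

Now let $A$ be real and traceless and $\Phi=GAG^*$. We have $H\Phi=AG^*+z\Phi$ and $\mathbb EW\Phi=-\mathbb E(\mathcal S[G]\Phi+\mathcal S[\Phi]G^*)$. Therefore

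$$\mathbb E\Phi=|m|^2\big(A+\mathcal S[\mathbb E\Phi]\big)+o(1).$$

By (B), $\mathcal S$ preserves the splitting into scalar and traceless matrices up to $o(1)$. By (C) it follows that $|\mathbb E\langle A^TGAG^*\rangle|\le\gamma^{-1}|m|^2\|A\|_2^2+o(1)$. Integrate the real part over $E$. The tails are uniformly small because $\mathbb E\langle H^2\rangle$ is bounded, and we obtain

$$\mathbb E\frac1N\sum_{i,j}(u_i^TAu_j)^2\frac{\eta}{(E_i-E_j)^2+4\eta^2}\le C\|A\|_2^2+o(1).$$

Let $\mathcal N(A)^2$ be the left side of (9) with $(u_i^TAu_j)^2$ in place of $\chi^2$. As $\eta$ is arbitrary, $\mathcal N(A)\to0$ uniformly over traceless $A$ of bounded norm. Also, $\mathcal N$ is a seminorm dominated by $\|\cdot\|_2$. Truncating singular values at $R$ gives, uniformly over all real $A$,

$$\mathcal N(A)\le o(1)+|\langle A\rangle|+2\|A\|_4^2/R .$$

Take $A=\sum_kg_k't_kF_k$ with new independent standard Gaussians $g_k'$. Then $\mathbb E\,\mathcal N(A)^2$ is the left side of (9), and $\mathbb E\langle A\rangle^2=\|\mathcal T[I]\|_2^2\to0$. By the second bound in (4), $\mathbb EAA^T$ and $\mathbb EA^TA$ have bounded norm, so $\mathbb E\|A\|_4^4\le C$ by (7). Let $N\to\infty$ and then $R\to\infty$. ∎

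Equation (9) says that the matrices $N\mathcal T[u_iu_j^T]$ are small in most directions. We need them to be small in the directions of the eigenvectors themselves. The next lemma shows that, once $\chi$ is small, a value $\tau$ of the quartic form has probability much smaller than $e^{-C\tau N}$.

**Lemma 2.** *Let $x,y$ be independent centered Gaussian vectors with covariance $I/N$. For every $M>0$ there is $\tau_0>0$ with the following property. If $0<\tau\le\tau_0$, $\epsilon_N\to0$ and*

$$\mathcal A=\{(u,v):\ \chi(u,v)\le\epsilon_N,\ |T(u,u,v,v)|\ge\tau\},$$

*then $\mathbb P\big(\operatorname{dist}((x,y),\mathcal A)\le M\sqrt\tau\big)\le e^{-M^2\tau N/2}$ for large $N$.*

*Proof.* For $\sigma>0$ write $T=T'+T''$, where

$$T'(a,b,c,e)=\sum_{|t_k|>\sigma}t_k\big[(a^TF_ke)(b^TF_kc)+(a^TF_kc)(b^TF_ke)\big].$$

Both parts are symmetric in $(a,b)$ and in $(c,e)$. Moreover $|T''|\le3|T|$ and $|T'(u,u,v,v)|\le2\chi(u,v)^2/\sigma$.

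Consider the flattenings of $T''$, the matrices obtained by dividing its four indices into rows and columns. By (5), $T'$ involves $O_\sigma(1)$ matrices $F_k$, each of norm $O_\sigma(1)$. So the flattening $(ab|ce)$ has norm $O_\sigma(1)$, and those with one index against three have norm $O_\sigma(\sqrt N)$. In the flattening $(ae|bc)$, subtracting the first half of $T'$ from $T$ leaves norm at most $\sigma N$, and the second half has norm $O_\sigma(1)$. The flattening $(ac|be)$ is the same by symmetry. For large $N$, every flattening $\mathsf T$ therefore satisfies

$$\operatorname{tr}(\mathsf T\mathsf T^T)^2\le(2\sigma N)^2|T''|^2\le C\sigma^2N^4 .$$

Applying (7) in $y$ and then in $x$ gives $\mathbb E\|T''(x,\cdot,y,\cdot)\|^4\le C\sigma^2$. The same bound holds for $T''(x,x,\cdot,\cdot)$ and $T''(\cdot,\cdot,y,y)$. Indeed, their means have Euclidean norm $O_\sigma(N^{-1/2})$. Their centered parts are handled by Jensen's inequality and the identity

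$$T''(x,x,\cdot,\cdot)-T''(x',x',\cdot,\cdot)=T''(x+x',x-x',\cdot,\cdot),$$

with $x'$ an independent copy of $x$. These two matrices also have bounded mean square Euclidean norm. Hence $T''(x,x,y,\cdot)$ and $T''(x,\cdot,y,y)$ tend to zero in probability.

Expand the quartic form around $(x,y)$. On a set of $(x,y)$ of probability at least $1/2$, every $(u,v)$ within distance $r\le1$ satisfies

$$|T''(u,u,v,v)|\le o(1)+C\sqrt\sigma\,r^2+C_\sigma r^3 .$$

Take $r=2M\sqrt\tau$. Choose $\sigma$, and then $\tau_0$, so that each of the last two terms is at most $\tau/4$. Our set is then at distance at least $2M\sqrt\tau$ from $\mathcal A$ for large $N$. Gaussian isoperimetry completes the proof. ∎

From now on, components such as $T_{ijkl}$ and $X_{ii}$ refer to the eigenbasis of $H$.

**Proposition 3.** *Fix $K$, and let $i$ be uniform on $\{1,\dots,N\}$ and independent of $H$. The largest absolute value of a component of $T$ with all four indices in $[i-K,i+K]$ tends to zero in probability.*

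*Proof.* By the semicircle law and summation of gaps, $|E_i|\le3$ and $E_{i+K}-E_{i-K}\le N^{-1/2}$ with probability tending to one. By (9) and (B), there is $\epsilon_N\to0$ such that, with probability tending to one, all unit vectors $a,b$ in the span of $u_{i-K},\dots,u_{i+K}$ satisfy

$$\chi(a,a),\ \chi(a,b),\ \chi(b,b),\ |H_0a|,\ |H_0b|\le\epsilon_N. \tag{10}$$

Let $\mathcal F$ be the event that the spectral subspace of $[E-w,E+w]$ contains unit vectors $a,b$ satisfying (10) and $|T(a,a,b,b)|\ge\theta$. By polarization and a finite covering of $[-3,3]$, it suffices to show the following: for each $\theta>0$ there is $w>0$ such that $\mathbb P(\mathcal F)\to0$ for every fixed $|E|\le3$.

Put

$$\nu=\frac{w}{\operatorname{Im}m(E+\mathrm iw)}\ge w,\qquad \Omega=\nu\big((H-E)^2+w^2\big)^{-1},\qquad \Delta=\det\big((H-E)^2+w^2\big).$$

Let $\mu_H$ be the law of an $N\times2$ matrix $X=(x_1,x_2)$ with independent centered Gaussian columns of covariance $\Omega/N$. Its density is

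$$\Big(\frac N{2\pi\nu}\Big)^N\Delta\,\exp\Big(-\frac N{2\nu}\big(|(H-E)X|^2+w^2|X|^2\big)\Big).$$

Let $\ell=\int\log((x-E)^2+w^2)\rho(x)\,dx$. By Lemma 1, there is an event $\mathcal G$ of probability tending to one on which, uniformly,

$$\langle\Omega\rangle\to1,\qquad\|\mathcal T[\Omega]\|_2\to0,\qquad N^{-1}\log\Delta\to\ell .$$

Fix $0<s<1/3$ and let $\epsilon'_N\to0$ slowly. Let $\mathcal B$ be the deterministic set of $X$ such that, for $k,l\in\{1,2\}$,

$$\begin{gathered}\|X^TX-I\|\le3s^2,\qquad \chi(x_k,x_l)\le\epsilon_N',\qquad |H_0X|\le\epsilon_N',\\ |T(x_k,x_k,x_l,x_l)|\le Cs^4,\qquad |T(x_1,x_1,x_2,x_2)|\ge\theta s^4/2 .\end{gathered}\tag{11}$$

We bound $\mu_H(\mathcal B)$ from below on $\mathcal F\cap\mathcal G$, and from above on average.

On $\mathcal F\cap\mathcal G$, put $(a_1,a_2)=(a,b)$. We claim that $X+s(a_1,a_2)\in\mathcal B$ with $\mu_H$-probability tending to one. The first and third conditions follow from $\|\Omega\|=O(1)$, $\langle\Omega\rangle\to1$ and (B).

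For the second condition, $N\mathcal T[x_kx_l^T]$ has mean $\delta_{kl}\mathcal T[\Omega]$ and $N\mathcal T[x_ka_l^T]$ has mean zero. By (4), both have mean square fluctuation $O(1/N)$ in $\|\cdot\|_2$. The remaining term is controlled by (10).

For the last two conditions, the quartic forms of the shifted matrix have variance $O(1/N)$ by the Poincaré inequality. Their means are $s^4T(a_k,a_k,a_l,a_l)$ plus Wick contractions. A contraction within the first or the last pair of slots contributes $O(|\Omega|/N)=O(N^{-1/2})$. The others give $\langle\Omega\,\mathcal T[\Omega]\rangle$ or $a_k^T\mathcal T[\Omega]a_k=\langle\Omega\,N\mathcal T[a_ka_k^T]\rangle$. These vanish in the limit, by the definition of $\mathcal G$ and by (10). This proves the claim.

The shift has squared Cameron–Martin norm $Ns^2\sum_ka_k^T\Omega^{-1}a_k\le4wN$. By the Cauchy–Schwarz inequality,

$$\mu_H(\mathcal B)\ge\tfrac14e^{-4wN}\quad\text{on }\mathcal F\cap\mathcal G. \tag{12}$$

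For the upper bound, fix $X\in\mathcal B$. The Gaussian vector $(H-E)X\in\mathbb R^{2N}$ has mean $y=(H_0-E)X$ and covariance $\mathcal K/N$, where $\mathcal K$ has blocks $N\mathcal S[x_kx_l^T]$. Thus

$$\phi(X):=\mathbb E\,e^{-N|(H-E)X|^2/2\nu}=\det(1+\mathcal K/\nu)^{-1/2}\exp\Big(-\frac N2\,y\cdot(\mathcal K+\nu)^{-1}y\Big).$$

Let $\phi_0$ and $\mathcal K_0$ be the same objects for the GOE. By (11), $\mathcal K-\mathcal K_0$ has trace norm $o(N)$, so the two determinants agree up to a factor $e^{o(N)}$. Replacing $y$ by $-EX$ costs another such factor.

Put $\Gamma=X^TX$ and $r=\operatorname{tr}\Gamma\ge1$. By (11), $X\cdot\mathcal KX\le2\operatorname{tr}\Gamma^2+Cs^4\le r^2+Cs^4$. Hence

$$X\cdot(\mathcal K+\nu)^{-1}X\ge\frac{r^2}{X\cdot\mathcal KX+\nu r}\ge\frac r{r+\nu}-Cs^4 .$$

For the GOE, $\mathcal K_0[Y]=Y\Gamma+XY^TX$. By concavity,

$$X\cdot(\mathcal K_0+\nu)^{-1}X=\operatorname{tr}\frac{\Gamma}{2\Gamma+\nu}\le\frac r{r+\nu}.$$

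Therefore $\phi\le e^{N(C_1s^4+o(1))}\phi_0$ on $\mathcal B$, with $C_1$ independent of $s$, $w$ and $\theta$. It follows that

$$\mathbb E[\mu_H(\mathcal B);\mathcal G]\le e^{N(C_1s^4+o(1))}\bar\mu(\mathcal B),\qquad d\bar\mu=\Big(\frac{Ne^{\ell}}{2\pi\nu}\Big)^N\phi_0(X)\,e^{-Nw^2|X|^2/2\nu}dX. \tag{13}$$

The total mass of $\bar\mu$ is $e^{N\ell}\,\mathbb E_{\rm GOE}\Delta^{-1}=e^{o(N)}$, because $\log\Delta$ is a $C/w$-Lipschitz function of standard Gaussians with mean $N\ell+o(N)$.

The measure $\bar\mu$ is rotation invariant. Given $\Gamma$, we thus have $X=O\Gamma^{1/2}$, with $O$ a uniform orthonormal pair. If $X\in\mathcal B$, then $O$ is within $5s^2$ of the set $\mathcal A$ of Lemma 2, with $\tau=\theta s^4/2$ and the sequence $\epsilon_N'$. The Gaussian pair of that lemma is $O$ times an independent $2\times2$ matrix tending to $I$. Consequently

$$\bar\mu(\mathcal B)\le e^{o(N)}\,\mathbb P\big(\operatorname{dist}((x,y),\mathcal A)\le6s^2\big).$$

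Choose $M$ with $M^2\theta\ge\max(72,\,4C_1+8)$, then $s$ with $\tau\le\tau_0(M)$, and finally $w=s^4/4$. Lemma 2, (12) and (13) give $\mathbb P(\mathcal F\cap\mathcal G)\le e^{-N(s^4-o(1))}$. ∎

We next show that the density stays semicircular on the scale of many level spacings. Proposition 3 has no rate, so its errors cannot simply be summed over the $\log N$ intermediate scales. We use instead an inequality which the semicircle saturates, an analogue of Voiculescu's free Cramér–Rao inequality [14].

Put $G_i=(E_i-z)^{-1}$ and $v_{ij}=\kappa_{ijij}\ge0$. Write $\mathcal S[G]=Z+\mathrm iY$ with $Z,Y$ real symmetric, so that $Z_{ii}+\mathrm iY_{ii}=N^{-1}\sum_jv_{ij}G_j$. Define a probability $\mathbb P_\eta$ on triples $(H,i,E)$ by

$$\mathbb E_\eta\varphi=\frac1{\pi N}\,\mathbb E\sum_i\int\varphi\,\operatorname{Im}G_i\,dE .$$

Under this law $i$ is uniform and $(E-E_i)/\eta$ is a standard Cauchy variable, both independent of $H$. Set

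$$Q(\eta)=\mathbb E_\eta Y_{ii}=\mathbb E\frac1{N^2}\sum_{i,j}\frac{2\eta\,v_{ij}}{(E_i-E_j)^2+4\eta^2}.$$

When $\mathbb P_\eta$ is not mentioned, $E$ is from now on uniform on $(-2,2)$ and independent of $H$.

**Proposition 4.** *For all $\eta\ge1/N$, $Q(\eta)\le C$ and $\mathbb E_\eta|\mathcal S[G]_{ii}|^2\le C$. For $\eta=L/N$, as $N\to\infty$ and then $L\to\infty$:*

*(i) $\mathbb E\int|\operatorname{Im}\langle G\rangle-\pi\rho|\,dE\to0$;*

*(ii) $\langle G\rangle-m(E+\mathrm i0)\to0$ in probability;*

*(iii) $\mathcal T[G]_{ii}\to0$ in $\mathbb P_\eta$-probability.*

*Proof.* For a smooth field $U=(U_p)$, let $\nabla^*U=\sum_p(g_pU_p-\partial_pU_p)$. Gaussian integration by parts gives

$$\mathbb E\,\varphi\,\nabla^*U=\mathbb E\sum_pU_p\,\partial_p\varphi,\qquad \mathbb E|\nabla^*U|^2=\mathbb E\sum_p|U_p|^2+\mathbb E\sum_{p,p'}\partial_{p'}U_p\,\overline{\partial_pU_{p'}} . \tag{14}$$

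Apply the second identity entrywise to $U_p=N^{-1/2}B_pG$. Then $\nabla^*U=(W+\mathcal S[G])G$, the error matrix used in [9], and

$$\mathbb E\sum_i|G_i|^2\,|(W+\mathcal S[G])u_i|^2=\mathbb E\sum_i|G_i|^2\Big(\mathcal S[I]_{ii}+\frac1{N^2}\sum_{j,k,l}G_j\bar G_k\,\kappa_{ljki}\kappa_{jilk}\Big). \tag{15}$$

Since $\Sigma^2\le C_0\Sigma$, we have $\sum_{l,j}\kappa_{ljki}^2\le C_0v_{ik}$. For any sets of indices $J,J'$, therefore,

$$\sum_{j\in J,\,k\in J',\,l}|\kappa_{ljki}\kappa_{jilk}|\le C_0\Big(\sum_{j\in J}v_{ij}\Big)^{1/2}\Big(\sum_{k\in J'}v_{ik}\Big)^{1/2}.$$

Use the shells $J_n=\{j:2^n\eta\le|E_j-z|<2^{n+1}\eta\}$, $n\ge0$. They satisfy $\sum_{j\in J_n}v_{ij}\le5\cdot2^n\eta Ny_n$, where $y_n=Y_{ii}(E+\mathrm i2^n\eta)$. The sum over $j,k,l$ in (15) is thus bounded by $CN\eta^{-1}\sum_n2^{-n/2}y_n$. Also $\mathbb E_\eta y_n=Q((1+2^n)\eta/2)$. Multiplying (15) by $\eta/\pi N$ and integrating over $E$ gives

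$$\mathbb E_\eta\big[|(W+Z)u_i|^2+|Yu_i|^2\big]\le\langle\mathcal S[I]\rangle+\frac C{N\eta}\sup_{\eta'\ge\eta}Q(\eta'). \tag{16}$$

The left side is at least $Q(\eta)^2$. So the finite number $Q_*=\sup_{\eta\ge1/N}Q(\eta)$ satisfies $Q_*^2\le C+CQ_*$ and is bounded. Since $\mathbb E_\eta|Wu_i|^2=\langle\mathcal S[I]\rangle$, (16) also gives the bound on $\mathcal S[G]_{ii}$.

Now fix $L\ge1$ and $\eta=L/N$. We have $\mathbb E_\eta E_i^2\to1$ and $\mathbb E_\eta|H_0u_i|^2\to0$. Symmetrization in $i,j$ gives

$$\mathbb E_\eta E_iZ_{ii}=-\mathbb E\frac1{2N^2}\sum_{i,j}\frac{v_{ij}(E_i-E_j)^2}{(E_i-E_j)^2+4\eta^2}=-\frac{\langle\mathcal S[I]\rangle}2+\eta Q(\eta)\to-\frac12 .$$

Keeping only the components along $u_i$ in (16), we obtain

$$\mathbb E_\eta\big[(Z_{ii}+E_i/2)^2+Y_{ii}^2\big]\le\frac34+\frac CL+o(1). \tag{17}$$

To bound $Y_{ii}$ from below, put

$$h=\operatorname{Im}\langle G\rangle,\qquad h_0=\pi\rho,\qquad \tilde h=\frac1N\sum_{|E_j-E|\le R\eta}\operatorname{Im}G_j,\qquad \hat h=\min(\tilde h,R).$$

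Let $\mathbb E'_\eta$ be the restriction of $\mathbb E_\eta$ to $|E_i-E|\le R\eta$. On this event, the indices in $\tilde h$ form an interval containing $i$, and each contributes at least $1/(L(1+R^2))$. Take $K\ge LR(1+R^2)$. The terms with $|j-i|\le K$ then sum to at least $\hat h$.

Since $v_{ij}=1+\delta_{ij}+T_{ijij}$, Proposition 3 gives $\mathbb E'_\eta\,\hat h(\hat h-Y_{ii})_+\to0$. Hence

$$\mathbb E_\eta Y_{ii}^2\ge\frac1\pi\mathbb E\int\tilde h\,\hat h^2\,dE+\mathbb E'_\eta(Y_{ii}-\hat h)^2-o(1).$$

This remains true if $R=R_N\to\infty$ slowly enough. Then (17) implies $\mathbb E\int(\tilde h-\hat h)\le C/R^2$, while $\int(h-\tilde h)\le2/R$. So $\mathbb E\int|h-\hat h|\to0$, and the semicircle law gives $\mathbb E\int h_0^2(\hat h-h_0)\to0$.

For $x,y\ge0$ we have $x^3\ge y^3+3y^2(x-y)+|x-y|^3$. Also $\pi^{-1}\int h_0^3=3/4$, exactly the constant in (17). Therefore

$$\mathbb E_\eta(Z_{ii}+E_i/2)^2+\mathbb E_\eta'(Y_{ii}-\hat h)^2+\frac1\pi\mathbb E\int|\hat h-h_0|^3\le\frac CL+o(1). \tag{18}$$

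As $h$ and $h_0$ have equal mass, $\int|h-h_0|=2\int_{-2}^2(h_0-h)_+$, and (i) follows. The real parts of $\langle G\rangle$ and $m(E+\mathrm i0)$ are the Hilbert transforms of $h$ and $h_0$. Kolmogorov's weak type inequality thus gives (ii).

By (i), the law of $(H,E)$ under $\mathbb P_\eta$ approaches $\mathbb P\times\rho\,dE$ in total variation. By (18) and (ii), both $\mathcal S[G]_{ii}$ and $\langle G\rangle$ then approach $-E/2+\mathrm ih_0$ in $\mathbb P_\eta$-probability. Since $\mathcal T[G]_{ii}=\mathcal S[G]_{ii}-\langle G\rangle-G_i/N$ and $|G_i|/N\le1/L$, this proves (iii). ∎

We can now pass to the scale of a single spacing. With $U_p=N^{-1/2}\langle B_pG\rangle$, put

$$\mathcal D:=\nabla^*U=1+z\langle G\rangle+\langle G\rangle^2+\frac{\langle G^2\rangle}N+\langle\mathcal T[G]G\rangle-\langle H_0G\rangle . \tag{19}$$

By (A),

$$\sum_p|U_p|^2\le \frac{C|G|^2}{N^3},\qquad \sum_{p,p'}|\partial_{p'}U_p|^2\le \frac C{N^4}\sum_{i,j}v_{ij}|G_i|^2|G_j|^2 .$$

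So (14) gives

$$\mathbb E\int|\mathcal D|^2\,dE\le\frac C{N^2\eta}+\frac{CQ(\eta)}{(N\eta)^2}. \tag{20}$$

This is bounded for every fixed value of $N\eta$, including values below 1, because $\eta Q(\eta)$ increases with $\eta$. The term $\langle H_0G\rangle$ is the Stieltjes transform of a signed measure of total variation at most $\|H_0\|_2$. It tends to zero in probability by the weak type inequality. One term in (19) still distinguishes $H$ from the GOE. Write $x_j=N(E_j-E)$ and $G^\omega=G(E+\omega/N)$.

**Lemma 5.** *For fixed nonreal $\omega$, $\langle G^\omega\rangle$ is tight and $\mathcal E(\omega):=\langle\mathcal T[G^\omega]G^\omega\rangle\to0$ in probability.*

*Proof.* We may assume $\operatorname{Im}\omega>0$. By the Hardy–Littlewood maximal inequality, $\Lambda=\sup_{r>0}r^{-1}\#\{j:|x_j|\le r\}$ is tight. Dyadic summation gives, for $R,L\ge1$,

$$\sum_{|x_j|>R}x_j^{-2}\le\frac{C\Lambda}R,\qquad\|G^\omega-G^{\mathrm iL}\|_1\le C_\omega\Lambda\log(2L). \tag{21}$$

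With Proposition 4(ii), this proves tightness of $\langle G^\omega\rangle$.

The $R/N$-neighborhood of any $o(N)$ eigenvalues has Lebesgue measure $o(1)$. Proposition 3 therefore implies, for fixed $R$,

$$\max\{|T_{ijkl}|:\ |x_i|,|x_j|,|x_k|,|x_l|\le R\}\to0\quad\text{in probability}. \tag{22}$$

Together with (21), this gives

$$\mathcal T[G^\omega-G^{\omega'}]_{ii}=\sum_j\frac{(\omega-\omega')\,T_{ijij}}{(x_j-\omega)(x_j-\omega')}\to0 \tag{23}$$

in probability, uniformly over $|x_i|\le R$ and over $\omega,\omega'$ in compact subsets of the upper half-plane.

Put $b_i=\mathcal T[G(E_i+\mathrm i/N)]_{ii}$. Use (23) with $\omega=\mathrm iL$ and $\omega'=x_i+\mathrm i$. By Proposition 4(i), it applies under $\mathbb P_{L/N}$ up to an error probability that vanishes as $L\to\infty$. Since $b_i$ does not depend on $L$, Proposition 4(iii) shows that $b_i\to0$ in probability for uniform $i$. The observation on neighborhoods and (23) now give, for every $\omega$,

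$$\max_{|x_i|\le R}|\mathcal T[G^\omega]_{ii}|\to0\quad\text{in probability}. \tag{24}$$

By the symmetry of $\mathcal T$,

$$\mathcal E(\omega)-\mathcal E(\omega')=\sum_i\frac{(\omega-\omega')\,\mathcal T[G^\omega+G^{\omega'}]_{ii}}{(x_i-\omega)(x_i-\omega')} .$$

The terms with $|x_i|\le R$ vanish in the limit by (24). For the tail, put $\Xi_n=\sum_{|x_i|\le2^n}|\mathcal S[G^{\mathrm i2^n}]_{ii}|$. Proposition 4 gives $\mathbb E\,\Xi_n\le C2^n$. By (4) and (21),

$$\sum_{|x_i|>R}\frac{|\mathcal T[G^\omega]_{ii}|}{x_i^2}\le C_\omega\sum_{2^n>R}4^{-n}\Big(\Xi_n+2^n\Lambda\big(n\Lambda+|\langle G^\omega\rangle|+1\big)\Big).$$

This tends to zero in probability as $R\to\infty$, uniformly in $N$. Hence $\mathcal E(\omega)-\mathcal E(\mathrm iL)\to0$ for fixed $L$.

Finally, evaluate (19) at $z=E+\mathrm iL/N$ and let $N\to\infty$, then $L\to\infty$. We have $\mathcal D\to0$ by (20), and $N^{-1}|\langle G^2\rangle|\le h/L\to0$. The first three terms have sum tending to zero, by Proposition 4(ii). So $\mathcal E(\mathrm iL)\to0$ in this iterated limit, which proves the lemma. ∎

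To identify the limit, consider random Nevanlinna functions $s$ whose measure is a locally finite sum of unit point masses, extended by $s(\bar\omega)=\overline{s(\omega)}$. Locally uniform limits of such functions are of the same kind, and their measures converge vaguely [11, Lemma 2.1]. For a function $\varphi$ of finitely many values $s(\omega_r)$, the loop equation with parameter $h_0$ is

$$\mathbb E\Big[\big(s'(\omega)+s(\omega)^2+h_0^2\big)\varphi+2\sum_r\frac{\partial\varphi}{\partial s(\omega_r)}\,\partial_{\omega_r}\frac{s(\omega)-s(\omega_r)}{\omega-\omega_r}\Big]=0 . \tag{25}$$

We use the case $\beta=1$ of [11, Theorem 1.5]. *Suppose that every $s(\omega)$ has finite moments of all orders, and that (25) holds with $h_0=1$ for all nonreal $\omega,\omega_r$ and all finite products $\varphi=\prod_rs(\omega_r)$. Then the poles of $s$ form the bulk GOE process of intensity $1/\pi$.*

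**Proof of Theorem 2.** Put

$$s_N(\omega)=\langle G^\omega\rangle+\frac E2=\sum_j\frac1{x_j-\omega}+\frac E2 .$$

Since $s_N(\mathrm i)$ is tight, these Nevanlinna functions are tight for locally uniform convergence. Let $(E,s)$ be a subsequential limit in law. By (19) and Lemma 5,

$$\mathcal D(E+\omega/N)-\big(s_N'(\omega)+s_N(\omega)^2+h_0(E)^2\big)\to0\quad\text{in probability}.$$

By (20), $\mathcal D$ is uniformly integrable.

Let $\varphi$ be a smooth compactly supported function of $E$ and of finitely many values $s_N(\omega_r)$, including $s_N(\omega)$. Conjugate points are counted among the $\omega_r$, and derivatives are Wirtinger derivatives. In the first identity of (14),

$$\sum_pU_p\,\partial_ps_N(\omega_r)=-\sum_{j,k}\frac{2\delta_{jk}+T_{jjkk}}{(x_j-\omega)(x_k-\omega_r)^2}.$$

The term $2\delta_{jk}$ produces the difference quotient in (25). By (4), $\sum_jT_{jjkk}^2\le C$. The Cauchy–Schwarz inequality in $j$, with (21) and (22), shows that the term containing $T$ tends to zero in probability. Both terms are bounded on the support of $\varphi$. So $s$ satisfies (25) with parameter $h_0(E)$ for these test functions. By separability, it does so conditionally on almost every $E$.

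The moment bounds follow from (25) itself, as for $\beta$-ensembles [15]. Write $s=s(\omega)$. The derivative $s'(\omega)$, and the differentiated quotients with $\omega_r\in\{\omega,\bar\omega\}$, are bounded by $C_\omega|s|$. Take $\varphi=\bar s^2|s|^{2k}\vartheta^{2k+4}$, where $0\le\vartheta\le1$ is a smooth cutoff evaluated at $|s|^2/n$. Then

$$\mathbb E(|s|\vartheta)^{2k+4}\le C_{\omega,k}\,\mathbb E\big[(|s|\vartheta)^{2k+3}+(|s|\vartheta)^{2k+2}\big].$$

Hölder's inequality bounds the left side uniformly in $n$. All moments are therefore finite, and (25) extends to products.

For almost every $E$, the function $h_0^{-1}s(\omega/h_0)$ now satisfies the hypotheses of the quoted theorem. So $\{\rho(E)x_j\}$ converges, jointly with $E$, to a unit intensity GOE process independent of $E$. Approximating a density for $E$ in $L^1$ by continuous functions completes the proof. ∎

We return to the nonextensive ensembles, for which the random scale supplies the average over energy. Let $\mathsf E_{\rm GOE}(\theta)$ be the probability that the unit intensity GOE process has no point in an interval of length $\theta$.

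**Corollary.** *Assume (a) or (b) of Theorem 1, and let $H$ have the law (1) with fixed $\lambda>0$. Let $r=\sqrt{\xi/\lambda}$, where $\xi$ has the Gamma law of shape $\lambda$. For every fixed $E\ne0$, the process $\{N(E_i-E)\}$ converges to a GOE process of random intensity $r\rho(rE)$, understood as empty when this intensity vanishes. In particular,*

$$\mathbb P\big(\text{no level in }[E,E+\theta/N]\big)\to\frac1{\Gamma(\lambda)}\int_0^\infty d\xi\,e^{-\xi}\xi^{\lambda-1}\,\mathsf E_{\rm GOE}\big(\theta\,r\rho(rE)\big). \tag{26}$$

*Proof.* The Gamma integral used in [2] shows that $H=H_1/r$ in law, where $H_1$ has the law $P_1$ and is independent of $\xi$. The process at $E$ is the process of $H_1$ at the energy $rE$, dilated by $1/r$. This energy has a density and is independent of $H_1$. On $|rE|<2$, apply Theorem 1 with the joint convergence just proved. On $|rE|>2$ the limit is empty, since only $o(N)$ eigenvalues of $H_1$ lie outside $[-2,2]$. ∎

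As $E\to0$, the right side of (26) becomes the large $N$ form of the gap probability of [2], which decays as $\theta^{-2\lambda}$.

To summarize, the energy-averaged local statistics predicted by the maximum entropy principle survive any $o(N^2)$ homogeneous linear constraints, and any fixed fraction below one half of isotropic ones. For larger fractions below one, they survive as long as the constraints are isotropic and leave no approximately conserved observable. The Gamma mixture of GOE statistics found in [2] persists under the constraints of Theorem 1, so it does not rest on orthogonal invariance.

Our argument gives no rate of convergence and treats only real symmetric matrices. It uses the semicircle law in an essential way, through the constant in (17). A positive fraction of anisotropic constraints deforms the level density, and we leave that case open. We also leave open constraint spaces of dimension $o(N^2)$, which include the few-body ensembles that motivated [5].
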